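# A SHORT PROOF OF THE POSITIVE-WEIGHT THEOREM FOR LINEAR MULTIPLE OBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

A feasible point of a linear multiple-objective program is efficient exactly when it maximizes a sum of the criteria with strictly positive weights. We prove this theorem of Evans and Steuer from first principles, for real data and with no boundedness, rank or nondegeneracy assumption. The weights are read off from the shortest vector in a projected simplex. No theorem of the alternative, duality theorem or closedness lemma for cones is used.

## 1. Introduction

Fix a real $m\times n$ constraint matrix $A$, a vector $b\in\mathbf R^m$, and a real $k\times n$ criterion matrix $C$, with $k\geqq1$. The feasible set is¹ $S=\{x\in\mathbf R^n: Ax=b,\ x\geqq0\}$.

**Definition 1.1.** A point $x$ *dominates* $x^0$ if $Cx\geq Cx^0$. A point of $S$ is *efficient* if no point of $S$ dominates it. The set of efficient points is denoted by $E$.

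With each weight vector $p\in\mathbf R^k$ we associate the linear program

$$(\mathrm L_p)\qquad \max\{p^{\mathrm T}Cx: x\in S\}.$$

The algorithm of Evans and Steuer [5] rests on the following characterization, which is their Corollary 1.4.

**Theorem 1.2.** *A point $x^0\in S$ is efficient if and only if it solves $(\mathrm L_p)$ for some $p>0$.*

For polytopes the result goes back to Arrow, Barankin and Blackwell [2]. Evans and Steuer deduce it from Tucker's theorem of the alternative, and Isermann [7] from linear programming duality. Boţ, Grad and Wanka [4], who allow more general ordering cones, use the polyhedrality of $C(S)$ and a separation lemma for polyhedra. In each of the last three proofs the difficulty lies in the quoted result.

The proof below quotes no such result. Its idea is to replace $x^0$ by a feasible point with the same criterion values and as few zero components as possible. The remaining active constraints can then be treated as additional criteria, and the problem concerns a linear subspace instead of a cone.

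Both tools are classical. Solutions of maximal support underlie Tucker's complementarity theorem [11], notably in its derivation by Adler [1] and von Stengel [10]. Step 2 below is the familiar proof of Stiemke's theorem [9] by separating a simplex from a subspace, as in finite-state arbitrage theory [6]. Our contribution is to combine them directly on the feasible set, which removes the intermediate theorems.

Section 2 proves Theorem 1.2 and obtains the other two forms of the efficiency condition given in [5]. Section 3, on which the proof does not depend, recovers the classification and duality theorems of [5], the latter with a necessary qualification. Section 4 compares the proof with earlier ones.

> ¹ As in [5], $x\geqq y$ means $x_j\geqq y_j$ for all $j$; $x\geq y$ means $x\geqq y$ and $x\ne y$; and $x>y$ means $x_j>y_j$ for all $j$. The subvector of $x$ indexed by a set $Z$ is written $x_Z$.

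## 2. Constructing the weights

**Proof of Theorem 1.2.** If $p>0$ and $x$ dominates $x^0$, then $p^{\mathrm T}Cx>p^{\mathrm T}Cx^0$. Hence every solution of $(\mathrm L_p)$ is efficient.

Conversely, let $x^0$ be efficient. Among the points $x\in S$ with $Cx=Cx^0$, choose one, $\bar x$, with the fewest zero components. Put $Z=\{j:\bar x_j=0\}$ and $r=k+|Z|$, and consider the subspace

$$L=\{(Cu,\,u_Z): Au=0\}\subseteq\mathbf R^r .$$

*Step 1. The only nonnegative vector in $L$ is $0$.* Suppose $Au=0$, $Cu\geqq0$ and $u_Z\geqq0$. For small $\varepsilon>0$, the point $x=\bar x+\varepsilon u$ lies in $S$ and is positive outside $Z$. Since $Cx\geqq Cx^0$, efficiency gives $Cx=Cx^0$, that is, $Cu=0$. By the choice of $\bar x$, the point $x$ must then vanish on all of $Z$, that is, $u_Z=0$.

*Step 2. Some $v>0$ is orthogonal to $L$.* Let $\Delta$ be the convex hull of the unit vectors $e_1,\dots,e_r$, and let $P$ be the orthogonal projection onto $L^\perp$. Take a shortest vector $v$ in the compact convex set $P\Delta$. By Step 1 the kernel $L$ of $P$ misses $\Delta$, so $v\neq0$. On $0\leqq t\leqq1$ the function $\|v+t(Pe_i-v)\|^2$ is least at $t=0$, so its derivative $2v^{\mathrm T}(Pe_i-v)$ there is nonnegative. As $P^{\mathrm T}v=Pv=v$, we obtain

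$$v_i=v^{\mathrm T}Pe_i\geqq v^{\mathrm T}v>0,\qquad i=1,\dots,r .$$

*Step 3. The first $k$ components of $v$ are the weights.* Write $v=(p,q)$ with $p\in\mathbf R^k$. For any $x\in S$, taking $u=x-\bar x$ shows that $(Cx-Cx^0,\,x_Z)\in L$. This vector is orthogonal to $v$, so

$$p^{\mathrm T}Cx^0-p^{\mathrm T}Cx=q^{\mathrm T}x_Z\geqq0. \tag{2.1}$$

Thus $x^0$ solves $(\mathrm L_p)$. ∎

The passage to $\bar x$ is what makes Step 1 true. For $A=C=(1,1)$, $b=1$ and $x^0=(1,0)$, using the zeros of $x^0$ instead would put $(0,1)$ in $L$.

Since all components of $q$ are positive, (2.1) also identifies the optimal set of $(\mathrm L_p)$ as $\{x\in S:x_Z=0\}$. Moreover, $q$ supplies the multipliers in the next result, which contains Lemma 1.2 and Corollary 1.3 of [5].

**Corollary 2.1.** *Let $x^0\in S$, and let $D$ be diagonal, with $d_{jj}=1$ where $x_j^0=0$ and $d_{jj}=0$ elsewhere. The following are equivalent:*

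(a) *$x^0$ is efficient;*

(b) *$C^{\mathrm T}p+Dy+A^{\mathrm T}w=0$ for some $p>0$, $y\geqq0$ and $w\in\mathbf R^m$;*

(c) *no $u$ satisfies $Cu\geq0$, $Du\geqq0$, $Au=0$.*

**Proof.** Assume (a), and extend $q$ by zeros to $y\in\mathbf R^n$. Setting $x=x^0$ in (2.1) gives $x^0_Z=0$, so $Dy=y$. By Step 2, $C^{\mathrm T}p+y$ is orthogonal to the kernel of $A$, and therefore lies in the range of $A^{\mathrm T}$. This is (b).

Given (b), a vector $u$ as in (c) would yield $0=p^{\mathrm T}Cu+y^{\mathrm T}Du>0$. So (b) implies (c). Finally, if $x\in S$ dominates $x^0$, then $u=x-x^0$ violates (c). ∎

Farkas' lemma is a special case. Put $K=\{d: Ad=0,\ d\geqq0\}$.

**Corollary 2.2.** *If $c^{\mathrm T}d\leqq0$ for all $d\in K$, then $A^{\mathrm T}w\geqq c$ for some $w$.*

**Proof.** The origin is efficient in $K$ for the single criterion $c^{\mathrm T}$. Divide the equation in (b) by the positive scalar $p$, and rename $-w/p$ as $w$. ∎

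## 3. Classification and duality

We turn to Theorems 3.2 and 3.7 of [5]. One standard fact is needed, and we include its proof.

**Lemma 3.1.** *If $S\ne\emptyset$ and $c^{\mathrm T}d\leqq0$ for all $d\in K$, then $c^{\mathrm T}x$ attains its maximum over $S$ at a basic feasible solution.*

**Proof.** Let $x\in S$. If the columns of $A$ on the support of $x$ are dependent, take $u\neq0$ supported there with $Au=0$. We can choose its sign so that $c^{\mathrm T}u\geqq0$ and $u$ has a negative component, since the second property is automatic when $c^{\mathrm T}u>0$. Moving along $u$ until a component vanishes shrinks the support without lowering the objective. Repetition leads to a feasible point with independent support columns, that is, a basic feasible solution. Each such point is determined by its support, so there are finitely many, and the best of them is optimal. ∎

Together with Theorem 1.2, this shows that a nonempty $E$ contains an extreme point of $S$ [5, Corollary 1.5].

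An *efficient ray*, called an unbounded efficient path in [5], is a set $\{x+\alpha d:\alpha\geqq0\}\subseteq E$ with $d\ne0$.

**Theorem 3.2.** *Every program falls into exactly one of the following cases, and each case occurs:*

(i) *$S=\emptyset$;*

(ii) *$S\ne\emptyset$, $E=\emptyset$, and all criteria are unbounded above on $S$;*

(iii) *$S\ne\emptyset$, $E=\emptyset$, and some criterion is bounded above on $S$;*

(iv) *there is an efficient ray;*

(v) *$E\neq\emptyset$, and there is no efficient ray.*

**Proof.** The cases are exclusive and exhaustive by their definitions. Take $m=n=1$ and $A=0$. Then $b=1$ gives (i). With $b=0$, the choices $C^{\mathrm T}=(1,1)$, $(1,0)$, $(1,-1)$, $(-1,-1)$ give (ii)–(v) in turn. ∎

For $p>0$, consider the dual program

$$(\mathrm D_p)\qquad\min\{b^{\mathrm T}w: A^{\mathrm T}w\geqq C^{\mathrm T}p\}.$$

Theorem 3.7 of [5] asserts, among other things, that some $(\mathrm D_p)$ is inconsistent in case (iv). This requires a ray with $Cd\ne0$, a condition absent from Definition 3.1 of [5], although it may have been intended. Indeed, let $b=1$, and let $A$ and every row of $C$ equal $(0,1)$. Then $S$ is itself an efficient ray, yet every $(\mathrm D_p)$ is consistent. The next result gives that assertion with the condition added, and all the other assertions of the theorem unchanged.

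**Theorem 3.3.**

(a) *If $S=\emptyset$, each $(\mathrm D_p)$ is inconsistent or unbounded.*

(b) *If $S\ne\emptyset$ and $E=\emptyset$, each $(\mathrm D_p)$ is inconsistent.*

(c) *If $E\ne\emptyset$, some $(\mathrm D_p)$ is consistent, and each consistent $(\mathrm D_p)$ is bounded. In this case, some $(\mathrm D_p)$ is inconsistent if and only if there is an efficient ray with $Cd\ne0$.*

**Proof.** The program $(\mathrm D_p)$ is consistent exactly when

$$p^{\mathrm T}Cd\leqq0\quad\text{for all }d\in K. \tag{3.1}$$

Necessity follows from $p^{\mathrm T}Cd\leqq w^{\mathrm T}Ad=0$, and sufficiency from Corollary 2.2.

(a) Every nonnegative solution of $Ad-tb=0$ has $t=0$. Corollary 2.2, applied to the matrix $(A,-b)$ and the objective $t$, gives $\bar w$ with $A^{\mathrm T}\bar w\geqq0$ and $b^{\mathrm T}\bar w\leqq-1$. Adding large multiples of $\bar w$ to a feasible $w$ drives the objective to $-\infty$.

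(b) If (3.1) held for some $p>0$, Lemma 3.1 would give a solution of $(\mathrm L_p)$, and this solution would be efficient.

(c) By Theorem 1.2, some $x^0\in E$ solves $(\mathrm L_{p^0})$ with $p^0>0$. Since $x^0+K\subseteq S$, the vector $p^0$ satisfies (3.1). For any $p>0$, each $w$ feasible in $(\mathrm D_p)$ has $b^{\mathrm T}w=w^{\mathrm T}Ax^0\geqq p^{\mathrm T}Cx^0$, which gives boundedness.

Suppose $\{x+\alpha d:\alpha\geqq 0\}$ is an efficient ray with $Cd\neq0$. Then $d\in K$, and $Cd$ has a positive component, since otherwise $x$ would dominate $x+d$. A positive $p$ that weights this component heavily violates (3.1).

Conversely, suppose $p^1>0$ violates (3.1). By Lemma 3.1, applied to $\{d\in K:\sum_j d_j=1\}$, condition (3.1) need only be checked on the finitely many basic feasible solutions of that set. Let $p$ be the last point of the segment from $p^0$ to $p^1$ at which these inequalities all hold. One of them is tight at $p$ and fails beyond it, so some $d\in K$ has $p^{\mathrm T}Cd=0$ and $Cd\ne0$. Lemma 3.1 gives a solution $x$ of $(\mathrm L_p)$. Every $x+\alpha d$ with $\alpha\geqq0$ is also a solution, and hence is efficient. ∎

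## 4. Comparison with earlier proofs

Farkas' lemma follows at once from Theorem 1.2 by way of Corollaries 2.1 and 2.2. A fair comparison must therefore count the proof of whatever result of that strength an argument quotes. The shortest earlier routes known to us are the following.

*Route 1. Farkas' lemma by geometry.* Kager's short proof [8] has two parts. The first shows that finitely generated cones are closed, using representations of minimal support, a convergent subsequence and a ratio test. The second is a nearest-point argument. To reach Theorem 1.2, one must still pass to feasible directions, apply the lemma to the sum of the criteria, and convert the nonnegative multipliers into positive weights. Section 2 keeps only a choice of support and a nearest-point argument. The closedness lemma disappears because $P\Delta$ is compact, and the conversion disappears because $v$ is already positive.

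*Route 2. Tucker's theorem from Gordan's.* This is the closest earlier argument [1, 10]. It identifies the variables that can be positive, eliminates them by linear algebra, and applies Gordan's theorem to the reduced system. The resulting complementarity theorem must then be put in the form of an alternative and applied as in [5]. In Section 2, the move to $\bar x$ takes the place of these reductions. No variable is eliminated, and the vector found in Step 2 is used as it stands.

*Route 3. Farkas' or Tucker's lemma by induction* [3, 11]. Here one modifies the system, invokes the induction hypothesis and reassembles the multipliers, after which a reduction like that of Route 1 is still needed. Section 2 has no induction and no case distinction. The inductive proofs do have the advantage of working over any ordered field, whereas Step 2 uses compactness in $\mathbf R^r$.

## 5. Conclusion

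Beyond orthogonal projection, the proof of Theorem 1.2 needs two existence facts: a nonempty set of nonnegative integers has a least element, and a nonempty compact set has a shortest vector. The first provides $\bar x$ and the second provides $v$. The weights, the optimal face and the multipliers are then all given by (2.1), whether or not $S$ is bounded or $x^0$ is degenerate.

## References

[1] I. Adler, "The equivalence of linear programs and zero-sum games", *International Journal of Game Theory* 42 (2013) 165–177.

[2] K.J. Arrow, E.W. Barankin and D. Blackwell, "Admissible points of convex sets", in: *Contributions to the theory of games*, Vol. II, Eds. H.W. Kuhn and A.W. Tucker (Princeton Univ. Press, Princeton, N.J., 1953) 87–91.

[3] D. Bartl, "A very short algebraic proof of the Farkas Lemma", *Mathematical Methods of Operations Research* 75 (2012) 101–104.

[4] R.I. Boţ, S.-M. Grad and G. Wanka, "Classical linear vector optimization duality revisited", arXiv:1005.1151 (2010).

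[5] J.P. Evans and R.E. Steuer, "A revised simplex method for linear multiple objective programs", *Mathematical Programming* 5 (1973) 54–72.

[6] J.M. Harrison and S.R. Pliska, "Martingales and stochastic integrals in the theory of continuous trading", *Stochastic Processes and their Applications* 11 (1981) 215–260.

[7] H. Isermann, "Proper efficiency and the linear vector maximum problem", *Operations Research* 22 (1974) 189–191.

[8] W. Kager, "A short simple proof of closedness of convex cones and Farkas' lemma", arXiv:2208.11678 (2022).

[9] E. Stiemke, "Über positive Lösungen homogener linearer Gleichungen", *Mathematische Annalen* 76 (1915) 340–342.

[10] B. von Stengel, "Zero-sum games and linear programming duality", arXiv:2205.11196 (2022).

[11] A.W. Tucker, "Dual systems of homogeneous linear relations", in: *Linear inequalities and related systems*, Eds. H.W. Kuhn and A.W. Tucker (Princeton Univ. Press, Princeton, N.J., 1956) 3–18.
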